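\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb,geometry,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\hb}{\widehat\beta}
\newcommand{\hm}{\widehat m}
\newcommand{\one}{\mathbf 1}
\newcommand{\E}{\mathcal E}

\begin{document}

\title{\bf Change-Point Detection with Convex Penalties:\\ The Exact Cost of Reporting Few Breaks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Least squares with an $\ell_0$ penalty estimates the number of structural breaks, their dates and the regression coefficients in one step. We prove that least squares with a convex penalty cannot do so, whatever the penalty, and we determine by how much it fails. Consider $T$ observations, one regressor, Gaussian errors and one break of fixed size at a random date. If a convex estimator with a non-random tuning parameter reports at most $s$ breaks, then its total squared error is at least $T^{1/s-o(1)}$. The exponent $1/s$ is attained for every $s$. The $\ell_0$ estimator reports one break and has error $O(\log T)$. With any fixed number of regressors and an arbitrary data-driven tuning parameter, the lower bound is $T^{1/(2s+1)-o(1)}$, and $T^{1/(2s)+o(1)}$ is attainable in the level-shift model. The lower bounds extend to a growing number of breaks. The second step used by LASSO-type procedures therefore cannot be avoided by designing a better convex penalty.
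\end{abstract}

\section{Introduction}

Least squares estimation of multiple structural breaks has developed along two lines. The first minimizes the sum of squares over the break dates and selects their number by tests or information criteria \citep{yao,bp98,bp03}. The second replaces the number of breaks by a convex penalty, usually an $\ell_1$ norm of the coefficient changes \citep{hll,cyz,qs}. Convex procedures tend to report too many breaks. They are therefore followed by a second step that removes breaks, reweights the penalty or refits the coefficients \citep{cyz,qs,lsrt,bs}.

\citet{prss} penalize the number of breaks directly and compute the estimator by mixed integer optimization. They prove that it recovers the number of breaks, the dates and the coefficients in a single step, and they present this as a main advantage over the group fused LASSO. Their comparison raises a basic question. Is the second step a defect of the particular penalties in use, or of convexity itself? A convex penalty can couple distant dates, adapt to the regressors and encode prior knowledge of the coefficients, so the failure of a few examples does not settle the matter.

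The available lower bounds do not settle it either. For the fused LASSO, \citet{rw} describe failures of break recovery, and \citet{fg} prove a polynomial loss in worst-case risk when breaks may be close together. For well separated breaks, however, the fused LASSO has logarithmic risk per break \citep{glcs}, so risk alone gives no polynomial separation from the $\ell_0$ estimator. A conflict between prediction and selection is known for the LASSO \citep{llw}. \citet{zwj} construct sparse regression designs on which all coordinate-separable convex penalties predict poorly. Bounds for general convex penalties are given by \citet{bellec}, \citet{cm} and \citet{tyr}. They concern risk alone, in the last two papers under random designs with proportional dimensions.

In this paper we answer the question for all convex penalties by studying the error jointly with the number of reported breaks. With one regressor and one true break, an estimator that reports at most $s$ breaks has total squared error at least
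\[
T^{1/s-o(1)},
\]
and this exponent is exact. A convex estimator that reports the correct number of breaks thus cannot converge at any polynomial rate. One spurious break permits an error of $T^{1/2}$, two permit $T^{1/3}$, and no bounded number permits the logarithmic error of the $\ell_0$ estimator. Data-driven tuning can improve the exponent, but only to a value between $1/(2s+1)$ and $1/(2s)$. To our knowledge, these are the first bounds of this kind that hold for every convex penalty.

The mechanism is specific to breaks. Moving a break by $d$ periods changes the signal by a vector of length about $\sqrt d$, and the noise may favor such a move at any scale $d$. A convex estimator must resist these moves with a bias at every scale. A piecewise constant bias with few pieces can do so only if it is large. The proofs make this precise using the cyclic monotonicity of subgradients \citep{rock} and the ergodicity of Brownian scaling.

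Section~\ref{sec:model} defines the model and the estimators, Section~\ref{sec:theory} states the results, and Section~\ref{sec:conclusion} concludes. The appendices contain the proofs.

\section{Methodology}\label{sec:model}

We observe
\begin{equation}\label{eq:model}
y_t=x_t^\top\beta_t^*+u_t,\qquad t=1,\dots,T,
\end{equation}
where $x_t\in\mathbb R^p$. The path $\beta^*$ has $m\ge1$ breaks. It equals $\alpha_i$ for $\tau_{i-1}<t\le\tau_i$, where $i=1,\dots,m+1$, $\tau_0=0$ and $\tau_{m+1}=T$. We write $\delta_i=\alpha_{i+1}-\alpha_i$ and $Q(\beta)=\sum_t(y_t-x_t^\top\beta_t)^2$.

An estimated path $\hb$ is judged by its number of breaks and its total squared error:
\[
\hm=\sum_{t=1}^{T-1}\one\{\hb_{t+1}\ne\hb_t\},\qquad
L=\sum_{t=1}^T\big(x_t^\top(\hb_t-\beta_t^*)\big)^2 .
\]
The $\ell_0$ estimator minimizes $Q(\beta)+\lambda\sum_t\one\{\beta_{t+1}\ne\beta_t\}$. A \emph{convex estimator} is any measurable solution of
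\begin{equation}\label{eq:convex}
\hb\in\arg\min_{\beta\in\mathbb R^{pT}}\ \tfrac12Q(\beta)+\lambda R(\beta),
\end{equation}
where $R:\mathbb R^{pT}\to(-\infty,\infty]$ is a non-random proper convex function. The tuning is \emph{fixed} if $\lambda>0$ is non-random. It is \emph{arbitrary} if $\lambda$ may be any positive random variable, including one that depends on $\beta^*$.

\begin{remark}{\rm
The penalty may depend on $T$, $m$, the regressors and even the true coefficients $\alpha_i$. The class includes the fused and group fused LASSO with any non-random weights, elastic-net and wavelet penalties, and least squares over any closed convex set. Arbitrary tuning includes cross-validation and information criteria. Refitting, deleting breaks afterwards, and building $R$ from a pilot estimate are second steps, and are not covered.}
\end{remark}

\section{Asymptotic properties}\label{sec:theory}

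We let $T=m\Delta$ and divide the sample into $m$ consecutive blocks of length $\Delta$. All limits are taken as $\Delta\to\infty$ with $p$ fixed. The number of breaks $m$ may grow at any rate.

\medskip\noindent\textbf{Assumption A1}.
\begin{enumerate}
\item[(i)] The errors $u_t$ are i.i.d.\ $N(0,1)$.
\item[(ii)] The regressors are non-random. There is $n_0=\Delta^{o(1)}$ such that the eigenvalues of $|I|^{-1}\sum_{t\in I}x_tx_t^\top$ lie in a fixed compact subset of $(0,\infty)$ for all intervals $I$ with $|I|\ge n_0$.
\end{enumerate}
\noindent\textbf{Assumption A2}.
\begin{enumerate}
\item[(i)] The $\alpha_i$ are non-random, and the jump sizes $|\delta_i|$ lie in a fixed compact subset of $(0,\infty)$.
\item[(ii)] The dates are independent of each other and of the errors, and $\tau_i$ is uniform on the middle half of block $i$.
\end{enumerate}

This is a favorable setting: the breaks are large and far apart, and the errors are well behaved. Random regressors that are independent of the errors and dates are covered by conditioning, provided A1(ii) holds with probability tending to one. A lower bound for random dates implies one for the worst dates.

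We first record the benchmark. It follows from the standard argument for $\ell_0$ penalties \citep[see, e.g.,][]{fg}.

\begin{proposition}\label{prop:l0}
Suppose that A1--A2 hold, and let $\varepsilon>0$. If $\lambda=K\log\Delta$ with a large enough constant $K$, then for some constant $C$ the $\ell_0$ estimator satisfies
\[
P\big(\hm\le(1+\varepsilon)m,\ L\le Cm\log\Delta\big)\to1 .
\]
\end{proposition}
\noindent\textit{Proof:} See Appendix A.

\medskip Our main result shows that no convex estimator comes close to this pair of guarantees.

\begin{theorem}\label{thm:fixed}
Suppose that A1--A2 hold and $p=1$. For every integer $s\ge1$ and every $\varepsilon>0$, uniformly over convex estimators with fixed tuning,
\[
P\big(\hm\le(s+1-\varepsilon)m,\ \ L\le m\Delta^{1/s-\varepsilon}\big)\to0 .
\]
For $p>1$ the same holds with $1/(s+2)$ in place of $1/s$.
\end{theorem}
\noindent\textit{Proof:} See Appendix B.

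\medskip For $m=1$ and $\varepsilon\le1$, the first condition is simply $\hm\le s$. The next theorem removes every restriction on the tuning.

\begin{theorem}\label{thm:tuned}
Suppose that A1--A2 hold. For every $p$, every integer $s\ge1$ and every $\varepsilon>0$, uniformly over convex estimators with arbitrary tuning,
\[
P\big(\hm\le(s+1-\varepsilon)m,\ \ L\le m\Delta^{1/(2s+1)-\varepsilon}\big)\to0 .
\]
\end{theorem}
\noindent\textit{Proof:} See Appendix C.

\medskip We now show that the exponent $1/s$ is exact and that $1/(2s+1)$ is nearly so.

\begin{theorem}\label{thm:upper}
Suppose that A1--A2 hold with $m=1$, $x_t=1$, $\alpha_1=0$ and $\alpha_2=1$.
\begin{enumerate}
\item[(i)] For every $s\ge1$ there is a convex estimator with fixed tuning such that
\[
P\big(\hm\le s,\ L\le C_sT^{1/s}\log^4T\big)\to1.
\]
\item[(ii)] For every $s\ge1$ there is a convex estimator, with $\lambda$ a function of the data, such that
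\[
P\big(\hm\le s,\ L\le C_sT^{1/(2s)}\log^4T\big)\to1.
\]
\end{enumerate}
\end{theorem}
\noindent\textit{Proof:} See Appendix D.

\begin{remark}{\rm
The penalties in Theorem~\ref{thm:upper} use the true coefficients, as the lower bounds allow. They establish sharpness and are not proposed for applied work. For fixed $m$ and coefficients that alternate between $0$ and $1$, the construction in part (i) can be applied block by block. The fits agree at the block boundaries, so Theorem~\ref{thm:fixed} is sharp in that case too.}
\end{remark}

The lower bounds can be restated in terms of the estimated dates $\widehat\tau_i$ and regime coefficients $\widehat\alpha_j$.

\begin{corollary}\label{cor}
Suppose that A1--A2 hold, and let $\varepsilon>0$. Every convex estimator satisfies
\[
P\Big(\hm=m,\ \max_i|\widehat\tau_i-\tau_i|\le\Delta^{1/3-\varepsilon},\ \max_j|\widehat\alpha_j-\alpha_j|\le\Delta^{-1/3-\varepsilon}\Big)\to0 .
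\]
If $p=1$ and the tuning is fixed, the two thresholds can be replaced by $\Delta^{1-\varepsilon}$ and $\Delta^{-\varepsilon}$. Moreover, if a convex estimator has $L\le m\Delta^{o(1)}$ with probability tending to one, then $\hm/m\to\infty$ in probability.
\end{corollary}
\noindent\textit{Proof:} See Appendix C.

\begin{remark}{\rm
For fixed $m$ and light tails, Theorem 1 of \citet{prss} gives $\hm=m$, polylogarithmic dating errors and $T^{-1/2}$ coefficient errors. By Corollary~\ref{cor}, no convex estimator has these three properties. This does not conflict with two-step results such as those of \citet{qs}, which select dates from a convex solution and then re-estimate the coefficients. Nor is it a statement about computing time, since the $\ell_0$ problem can also be solved by dynamic programming \citep{bp03}.}
\end{remark}

\begin{remark}{\rm
With $x_t=1$, model \eqref{eq:model} is a sparse regression on the step dummies $\one\{t>a\}$. For this design and a $1$-sparse signal, every convex penalty with fixed tuning and $s$-sparse output has mean squared prediction error at least $T^{-1+1/s-o(1)}$. Unlike the bound of \citet{zwj}, this one allows non-separable penalties, and it restricts the sparsity of the output instead. No such conflict arises for orthogonal designs with strong signals, where soft thresholding has both the correct support and logarithmic error per nonzero coefficient.}
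\end{remark}

\section{Conclusion}\label{sec:conclusion}

Estimating the number of breaks, their dates and the coefficients accurately in one penalized least squares step requires a nonconvex penalty. A convex penalty must pay either in spurious breaks or in error. With one regressor and fixed tuning, the optimal exponent for $s$ reported breaks is exactly $1/s$. We have not determined the exact exponent with several regressors or with data-driven tuning, although the bounds are polynomial in both cases. Shrinking breaks and loss functions other than least squares also remain open.

\section*{Appendices}

\subsection*{Appendix A: Preliminaries and proof of Proposition~\ref{prop:l0}}

Positive constants $c,C$ may change from line to line. They never depend on $R$, $m$, $\Delta$ or the parameter $\eta$ introduced below. Inequalities are asserted for large $\Delta$, and we ignore integer rounding when it affects only constants. For coefficient paths $f,g$ put
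\[
\ip fg=\sum_t(x_t^\top f_t)(x_t^\top g_t),\qquad \|f\|^2=\ip ff,\qquad \xi(f)=\sum_tu_tx_t^\top f_t .
\]
By A1(ii) and A2(i), there are constants $c_1,C_1$ such that, for intervals $I$,
\begin{equation}\label{eq:mass}
\|\delta_i\one_I\|^2\le C_1\max(|I|,n_0),\qquad \|\delta_i\one_I\|^2\ge c_1|I|\quad\text{if }|I|\ge n_0 .
\end{equation}

An \emph{outcome} is a realization of all random quantities. The proofs compare two outcomes, and primes mark the second. We write $e=\hb-\beta^*$ and $D=\beta^{*\prime}-\beta^*$, and $D_i$ for the restriction of $D$ to block $i$. Comparing $\hb$ with $\hb+\theta(\hb'-\hb)$ in \eqref{eq:convex} and letting $\theta\downarrow0$ gives
\begin{equation}\label{eq:VI}
\lambda\big(R(\hb')-R(\hb)\big)\ge-\ip e{\hb'-\hb}+\xi(\hb'-\hb).
\end{equation}
This is the only property of convex estimators that we use.

A break is located at $a$ if the path differs at $a$ and $a+1$. Its \emph{distance} is $|a-\tau_i|$ if it lies inside block $i$. For a small fixed $\gamma>0$, a \emph{band} is the set of powers of two in an interval $[\Delta^{j\gamma},\Delta^{(j+1)\gamma}]\subset[1,\Delta]$, $j=0,1,\dots$. There are at most $1/\gamma$ bands.

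\begin{lemma}\label{lem:noise}
With probability tending to one, $\xi(g)^2\le12(k+m)\|g\|^2\log\Delta$ for all $k\ge0$ and all paths $g$ with $k$ breaks.
\end{lemma}
\begin{proof}
There are at most $(3\Delta)^{k+m}$ sets of $k$ break locations. For each set, the supremum of $\xi(g)^2/\|g\|^2$ is chi-squared with at most $p(k+1)$ degrees of freedom. It exceeds $v$ with probability at most $2^{p(k+1)/2}\exp(-v/4)$. A union bound over the sets and over $k$ completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:l0}]
The path $e$ has at most $\hm+m$ breaks. Comparing the objective at $\hb$ and at $\beta^*$ and using Lemma~\ref{lem:noise},
\[
L+\lambda\hm\le\lambda m+2\xi(e)\le\lambda m+L/2+24(\hm+2m)\log\Delta .
\]
Both claims follow for large $K$.
\end{proof}

The next lemma shows that, at a positive share of scales, the noise favors moving a break in either direction.

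\begin{lemma}\label{lem:fav}
Fix $\eta\in(0,1/10)$. On an enlarged probability space there are events $F_{i,d}$, with $d$ a power of two, and a number $q=q(\eta)>0$ with the following properties.
\begin{enumerate}
\item[(i)] $P(F_{i,d})=q$. The families $(F_{i,d})_d$, $i=1,\dots,m$, are independent of each other and of the dates.
\item[(ii)] Let $\eta d\ge n_0$ and $z=|\tau_i'-\tau_i|$. On $F_{i,d}$, for every $\tau_i'$,
\[
\xi(D_i)\ge\begin{cases}-\sqrt d,& z<\eta d,\\ 4\sqrt d,&\eta d\le z\le d,\\ -z/\sqrt d,& z>d.\end{cases}
\]
\item[(iii)] In each band, the share of scales $d$ for which $F_{i,d}$ occurs converges to $q$ in $L^1$, uniformly in $i$.
\end{enumerate}
\end{lemma}
\begin{proof}
Given the dates, $\xi(D_i)$ is a Gaussian random walk as $\tau_i'$ moves to the right of $\tau_i$, and an independent one as it moves to the left. Embed these walks in standard Brownian motions $W_{i,+}$ and $W_{i,-}$, so that $\xi(D_i)=W_{i,\pm}(\|D_i\|^2)$. The $2m$ motions are independent of each other and of the dates. Let $F_{i,d}$ be the event that both motions of block $i$ satisfy
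\[
d^{-1/2}W(dv)\ge\begin{cases}-1,&0\le v<c_1\eta,\\4,&c_1\eta\le v\le C_1,\\-v/C_1,&v>C_1.\end{cases}
\]
This event has positive probability, which does not depend on $d$ by scaling. Part (ii) follows from \eqref{eq:mass}. The scaling map $W\mapsto2^{-1/2}W(2\,\cdot)$ is mixing, so the indicators of $F_{i,2^j}$ form a stationary ergodic sequence in $j$. The mean ergodic theorem gives (iii).
\end{proof}

For a single block we use Lemma~\ref{lem:fav} in the following form.

\begin{lemma}\label{lem:avg}
Let $m=1$ and let $\mathcal A$ be an event. Suppose that there is a band such that, for every fixed $\eta$, all large $\Delta$ and every $d$ in the band, the outcomes in $\mathcal A\cap F_d$ have at most $C\eta\Delta$ distinct dates. Then $P(\mathcal A)\to0$.
\end{lemma}
\begin{proof}
Since $F_d$ is independent of the date, $P(\mathcal A\cap F_d)\le C\eta q$. Averaging over the band and using Lemma~\ref{lem:fav}(iii) gives $qP(\mathcal A)\le C\eta q+o(1)$. Now let $\eta\downarrow0$.
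\end{proof}

The last two lemmas are deterministic. Each has a mirror image, obtained by reversing time.

\begin{lemma}\label{lem:chain}
Let $A$ be a set of integers in an interval of length $\Delta$, and let $1\le\eta d\le d\le\Delta$. Then $|A|\le10\eta\Delta$ under either of the following conditions.
\begin{enumerate}
\item[(i)] No two points of $A$ are at a distance in $[\eta d,d]$.
\item[(ii)] There are $\Phi:A\to\mathbb R$ and $g>0$ such that, for all $\tau,\tau'\in A$ with $z=\tau'-\tau\ge\eta d$,
\[
g\Delta/d\ \ge\ \Phi(\tau')-\Phi(\tau)\ \ge\ \begin{cases}g,&z\le d,\\-2gz/d,&z>d.\end{cases}
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Start at $\min A$, and repeatedly step to the first point of $A$ that is at least $\eta d$ further on. At most $\Delta/d$ steps are longer than $d$. Under (i) there are no other steps. Under (ii), let $k$ be the number of other steps. Summing the increments of $\Phi$ gives $kg-2g\Delta/d\le g\Delta/d$, so $k\le3\Delta/d$. Hence at most $5\Delta/d$ points are visited. Every point of $A$ lies less than $\eta d$ to the right of a visited point, or is itself visited.
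\end{proof}

\begin{lemma}\label{lem:open}
Consider one block with date $\tau$. Let $\Lambda\ge2$, $n_0\le v\le d$ and $d\Lambda\le\Delta/8$. Let $g$ be a path on the block with $\|g\|^2\le\rho$ that is constant on $(\tau+v,\tau+d\Lambda]$. Suppose that $v\le d/\Lambda$, or that $g$ vanishes on $(\tau,\tau+v]$. Then, for $z=\tau'-\tau>0$,
\[
|\ip gD|\le C\sqrt{\rho/\Lambda}\,\big(\sqrt d+z/\sqrt d\big).
\]
\end{lemma}
\begin{proof}
The interval $(\tau,\tau+v]$ contributes zero or, by Cauchy--Schwarz, at most $C\sqrt{\rho d/\Lambda}$. The constant value of $g$ has Euclidean norm at most $C\sqrt{\rho/(d\Lambda)}$. If $v<z\le d\Lambda$, the remaining dates therefore contribute at most $Cz\sqrt{\rho/(d\Lambda)}$. If $z>d\Lambda$, then $|\ip gD|\le C\sqrt{\rho z}\le Cz\sqrt{\rho/(d\Lambda)}$.
\end{proof}

\subsection*{Appendix B: Proof of Theorem~\ref{thm:fixed}}

\textbf{Reduction to one block}

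Let $s_i$ be the number of breaks of $\hb$ inside block $i$, and let $L_i$ be the part of $L$ from that block. We take $p=1$ until the last paragraph. We will show that, for every $\vartheta\in(0,1/s)$ and $\rho=\Delta^\vartheta$,
\begin{equation}\label{eq:block}
P(s_i\le s,\ L_i\le\rho)\to0\quad\text{uniformly in $i$, $\lambda$ and $R$.}
\end{equation}
This implies the theorem. Indeed, if $\hm\le(s+1-\varepsilon)m$, then at least $\varepsilon m/(s+1)$ blocks have $s_i\le s$. By \eqref{eq:block} and Markov's inequality, all but $o_p(m)$ of them have $L_i>\rho$. It remains to take $\vartheta>1/s-\varepsilon$.

Fix $i$ and condition on the dates and errors outside block $i$. Let $Q_{\rm out}$ be the part of $Q$ from outside the block, and put $V=\lambda R(\hb)+\frac12Q_{\rm out}(\hb)$. Inside the block write $\hb_t=\alpha_i+\delta_if_t$, and identify a scalar path $g$ with $\delta_ig$ in $\ip\cdot\cdot$ and $\xi$. The true path becomes $H_\tau$, where $H_a(t)=\one\{t>a\}$ and $\tau=\tau_i$. Thus $e=f-H_\tau$ and $D=H_{\tau'}-H_\tau$. Adding the gradient inequality for the convex function $\frac12Q_{\rm out}$ to \eqref{eq:VI} cancels the terms from outside the block, and leaves
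\begin{equation}\label{eq:V}
V'-V\ge\ip{H_\tau-f}{f'-f}+\xi(f'-f).
\end{equation}
From now on all sums run over the block, and we apply Appendix A with $m=1$.

Let $\E$ be the event that $s_i\le s$, $L_i\le\rho$ and the bound of Lemma~\ref{lem:noise} holds. We must show that $P(\E)\to0$. On $\E$, every path $g$ with a bounded number of breaks satisfies
\begin{equation}\label{eq:noise}
|\xi(g)|\le C\|g\|\sqrt{\log\Delta},\qquad\text{and hence}\qquad |\xi(g)|-\tfrac12\|g\|^2\le C\log\Delta .
\end{equation}
Also, if $e$ is constant on an interval of length $n\ge n_0$, then
\begin{equation}\label{eq:level}
|e_t|\le C\sqrt{\rho/n}\quad\text{on that interval.}
\end{equation}

Let $\gamma>0$ be small in terms of $s$ and $\vartheta$. Among the $s+1$ numbers $2^j\rho\Delta^\gamma$, $0\le j\le s$, there is an $r$ such that no break of $f$ has distance in $[r,2r)$. We split $\E$ according to the smallest such $r$ and treat $r$ as fixed. Put $N=(\tau-r,\tau+r]$. Breaks at distance less than $r$ are \emph{inner}, and the others are \emph{outer}. There is at least one inner break, since otherwise $L_i\ge cr>\rho$. By \eqref{eq:level}, within $N$ the path $f$ is $O(\Delta^{-\gamma/2})$ before the first inner break and $1+O(\Delta^{-\gamma/2})$ after the last.

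\medskip\noindent\textbf{Claim 1: the estimate is not locally a single step.} \emph{Let $\mu_0=\Delta^{-\gamma/3}$. The outcomes in $\E$ for which $\max_{t\in N}|f_t-H_a(t)|\le\mu_0$ for some $a$ with $|a-\tau|<r$ have probability $o(1)$.}

For such an outcome $|a-\tau|\le C\rho$, because $|e_t|\ge1/2$ between $a$ and $\tau$. Take two such outcomes with $z=|\tau'-\tau|\le r/2$. Put $G=H_{a'}-H_a$ and $w=f'-f-G$. Adding \eqref{eq:V} to the same inequality with the outcomes exchanged gives
\[
\|G+w\|^2-\ip D{G+w}+(\xi-\xi')(G+w)\le0 .
\]
The supports of $D$ and $G$ lie in $N\cap N'$, where $|w_t|\le2\mu_0$. Applying \eqref{eq:noise} to $w$, we obtain
\begin{equation}\label{eq:pair}
\|G\|^2-\ip DG+(\xi-\xi')(G)\le C\mu_0\big(z+|a-\tau|+|a'-\tau'|+n_0\big)+C\log\Delta .
\end{equation}
Note that $\|G\|^2-\ip DG\ge0$. Let $K_0=\Delta^{\gamma/12}$.

First consider outcomes for which $a-\tau$ has a given sign and $|a-\tau|\in[K,2K)$, where $K=2^jK_0\le C\rho$ and $j\ge0$. Suppose that two of them have $5K\le z\le K\Delta^{\gamma/24}$. Then at least $K$ consecutive dates lie in the support of $G$ but not in that of $D$, so $\|G\|^2-\ip DG\ge c_1K$. All other terms in \eqref{eq:pair} are $o(K)$, a contradiction. By Lemma~\ref{lem:chain}(i), these outcomes have probability $O(\Delta^{-\gamma/24})$. There are $O(\log\Delta)$ choices of the sign and of $K$.

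Next consider outcomes with $|a-\tau|<K_0$, and let $\Delta^{\gamma/6}\le d\le\Delta^{\gamma/3}$. Suppose that two of them lie in $F_d$ and have $\eta d\le z\le d$. By Lemma~\ref{lem:fav}(ii) and \eqref{eq:noise},
\[
(\xi-\xi')(G)\ge\xi(D)+\xi'(-D)-C\sqrt{K_0\log\Delta}\ge7\sqrt d .
\]
The right side of \eqref{eq:pair} is $O(\log\Delta)$, again a contradiction. Lemmas~\ref{lem:chain}(i) and~\ref{lem:avg}, the latter with bands defined by $\gamma/6$, complete the proof of Claim 1.

\medskip We discard the outcomes in Claim 1. Those that remain have at least two inner breaks. This settles $s=1$. We may now assume $s\ge2$, so that $\vartheta<1/2$ and $r\le\sqrt\Delta$.

Call an outer break \emph{idle} if its distance exceeds $\Delta/8$, or is at most twice that of a nearer outer break on the same side of $\tau$. We divide the remaining outcomes into two types. For each we define a decomposition $f=\psi+\zeta$ and a number $U$.

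\emph{Type I: at least three inner breaks, or two inner breaks and an idle one.} Put $\psi=H_\tau$, $\zeta=e$ and $U=r$.

\emph{Type II: exactly two inner breaks $a_1<a_2$, and no idle one.} Let $\nu$ be the value of $f$ on $(a_1,a_2]$. By Claim 1, $|\nu|>\mu_0$ and $|1-\nu|>\mu_0$. Let $\psi$ equal $0$ up to $a_1$, equal $\nu$ on $(a_1,a_2]$, and equal $1$ afterwards. Let $\ell$ be the smallest distance of an outer break, or $\Delta/8$ if there is none. Since no break is idle, every piece of $f$ other than $(a_1,a_2]$ contains an interval of length $\ell/2$ outside $N$. By \eqref{eq:level},
\[
\max_t|\zeta_t|\le C\sqrt{\rho/\ell}\le\mu ,
\]
where $\mu\le1$ is the middle expression rounded up to an integer power of $\Delta^{-\gamma}$. Put $U=\mu r+\sqrt r$.

A \emph{class} consists of the outcomes with a given type, a given $r$ and, for Type II, a given $\mu$. The number of classes is bounded. For both types define
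\[
\kappa=H_\tau-\psi,\qquad h_+=\ip\kappa\psi,\qquad h_-=\ip\kappa{\psi-1},\qquad\Phi=V+\tfrac12\|\zeta\|^2,
\]
and let $e^\circ=e\one_{N^c}$. The path $\kappa$ vanishes outside $N$. It is zero for Type I. For Type II it equals $\zeta-e$, so $\|\kappa\|^2\le Cr$ and $|h_\pm|\le Cr$.

\medskip\noindent\textbf{Claim 2: a comparison inequality.} \emph{For two outcomes in the same class with $\tau'-\tau\ge2r$,}
\begin{equation}\label{eq:star}
\Phi'-\Phi\ge-h_++\xi(D)-\ip{e^\circ}D-U\log\Delta .
\end{equation}
\emph{If $\tau-\tau'\ge2r$, the same holds with $h_-$ in place of $h_+$.}

Substituting $H_\tau-f=\kappa-\zeta$ in \eqref{eq:V} gives
\begin{align*}
\Phi'-\Phi\ge{}&\ip\kappa{\psi'-\psi}-\ip\zeta{\psi'-\psi}+\ip\kappa{\zeta'-\zeta}+\xi(\psi'-\psi)\\
&+\big\{\xi(\zeta'-\zeta)+\tfrac12\|\zeta'-\zeta\|^2\big\}.
\end{align*}
The term in braces is at least $-C\log\Delta$ by \eqref{eq:noise}. On $N$ we have $\psi'=0$ if $\tau'>\tau$, and $\psi'=1$ otherwise. Hence the first term is $-h_+$ or $-h_-$, respectively. In the other terms substitute $\psi'-\psi=D+\kappa-\kappa'$. It remains to bound
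\[
\ip{\zeta-e^\circ}D,\qquad\ip\zeta{\kappa-\kappa'},\qquad\ip\kappa{\zeta'-\zeta},\qquad\xi(\kappa-\kappa').
\]
Note that $\zeta-e^\circ=\zeta\one_N$. For Type I, the first of these is $O(\sqrt{\rho r})=O(r)$ and the others vanish. For Type II, the first three are $O(\mu r)$ and the last is $O(\sqrt{r\log\Delta})$. This proves Claim 2.

\medskip\noindent\textbf{Claim 3: the terms $h_\pm$ are small.} \emph{Apart from outcomes of probability $o(1)$, we have $h_\pm\le M:=\Delta^{2\gamma}U$.}

Only Type II needs a proof. We first bound $h_\pm$ from below. Consider the outcomes of one class with $h_+\le-\Delta^\gamma U$. Put $g=\Delta^\gamma U/2$ and $d=2r\Delta^{\gamma/2}$. For $z=|\tau'-\tau|\ge2r$,
\[
|\xi(D)|+|\ip{e^\circ}D|+U\log\Delta\le C\big(\sqrt{z\log\Delta}+\mu z\big)+U\log\Delta=o(g)\max(1,z/d).
\]
For $\tau'>\tau$, inequality \eqref{eq:star} therefore gives $\Phi'-\Phi\ge g$ if $z\le d$, and $\Phi'-\Phi\ge-2gz/d$ if $z>d$. Exchanging the outcomes gives
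\[
\Phi'-\Phi\le Cr+o(g)\Delta/d\le g\Delta/d,
\]
because $g\Delta/d\ge\Delta^{1+\gamma/2}/(4\sqrt r)$ and $r\le\sqrt\Delta$. Choose one outcome for each date that occurs, and apply Lemma~\ref{lem:chain}(ii) with $\eta=\Delta^{-\gamma/2}$. These outcomes have probability $O(\Delta^{-\gamma/2})$. The mirror argument treats $h_-$. We may thus assume $h_\pm\ge-\Delta^\gamma U$.

Now $\psi$ takes only the values $0,\nu,1$, and $H_\tau$ takes only the values $0,1$. If $\nu\notin[0,1]$, then $\kappa\psi\le0$ and $\kappa(\psi-1)\le0$ at every date, so $h_\pm\le0$. If $\nu\in(\mu_0,1-\mu_0)$, then $\kappa(\psi-\nu)\le0$ at every date, so
\[
(1-\nu)h_++\nu h_-=\ip\kappa{\psi-\nu}\le0 .
\]
The lower bounds then give $h_\pm\le\Delta^\gamma U/\mu_0\le M$. This proves Claim 3, and we discard the exceptional outcomes.

\medskip Put $\Lambda=\rho\Delta^\gamma$. Call a scale $d$ \emph{open on the right} if
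\begin{equation}\label{eq:range}
M^2\Delta^\gamma\le d\le\Delta/(8\Lambda)
\end{equation}
and no outer break to the right of $\tau$ has distance in $[d/\Lambda,d\Lambda]$. Scales open on the left are defined in the same way.

\medskip\noindent\textbf{Claim 4: no band is open.} \emph{Apart from outcomes of probability $o(1)$, no band consists entirely of scales open on the right, or entirely of scales open on the left.}

Fix a class, a band and a scale $d$ in it. Consider the outcomes in $F_d$ for which the band is open on the right. Since $M^2\ge r$, we have $\eta d\ge2r$. Also $h_\pm+U\log\Delta\le2M=o(\sqrt d)$. Lemma~\ref{lem:open} with $v=\max(r,d/\Lambda)$ gives, for $z=\tau'-\tau>0$,
\[
|\ip{e^\circ}D|\le C\Delta^{-\gamma/2}\big(\sqrt d+z/\sqrt d\big).
\]
By \eqref{eq:star} and Lemma~\ref{lem:fav}(ii), we get $\Phi'-\Phi\ge\sqrt d$ if $\eta d\le z\le d$, and $\Phi'-\Phi\ge-2z/\sqrt d$ if $z>d$. Exchanging the outcomes in Claim 2, and using \eqref{eq:noise} and Cauchy--Schwarz,
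\[
\Phi'-\Phi\le2M+C\sqrt{\Delta\log\Delta}+C\sqrt{\Delta\rho}\le\Delta/\sqrt d .
\]
The last step uses \eqref{eq:range}. Lemma~\ref{lem:chain}(ii) with $g=\sqrt d$ shows that at most $10\eta\Delta$ dates occur, so Lemma~\ref{lem:avg} applies. The left side is symmetric, and the numbers of classes and bands are bounded. This proves Claim 4.

\medskip\noindent\textbf{Counting the breaks}

We show that no outcome remains. Write $X\lesssim Y$ if $X\le\Delta^{C\gamma}Y$, where $C$ depends only on $s$. Let $n_+$ and $n_-$ be the numbers of non-idle outer breaks on the right and on the left.

A non-idle break, together with the idle breaks that follow it closely, closes an interval of scales whose endpoints have ratio at most $2^s\Lambda^2$. Breaks at distance above $\Delta/8$ close no scale in \eqref{eq:range}. By Claim 4, each remaining interval of scales has ratio at most $\Delta^{2\gamma}$. Hence
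\begin{equation}\label{eq:count}
\Delta/\rho\lesssim M^2\rho^{2n_+},\qquad\Delta/\rho\lesssim M^2\rho^{2n_-}.
\end{equation}

For Type I we have $M^2\lesssim\rho^2$ and $n_++n_-\le s-3$. Multiplying the two inequalities gives $\Delta\lesssim\rho^s$.

For Type II we have $M^2\lesssim\rho^3/\ell+\rho$ and $n_++n_-\le s-2$. If $\ell\ge\rho^2$, then $M^2\lesssim\rho$, and \eqref{eq:count} again gives $\Delta\lesssim\rho^s$. If $\ell<\rho^2$, there is an outer break at distance $\ell$, say on the right. Since $\ell\ge\rho$, we have $M^2\lesssim\rho^3/\ell\le\ell\rho$. This break closes no scale above $\ell\Lambda$. Counting on the right from that scale upwards, we obtain
\[
\Delta/\rho\lesssim\ell\rho\cdot\rho^{2(n_+-1)},\qquad\Delta/\rho\lesssim(\rho^3/\ell)\,\rho^{2n_-}.
\]
The product gives $\Delta\lesssim\rho^s$ once more.

In every case $1\le s\vartheta+C\gamma$, which is false for small $\gamma$. This proves \eqref{eq:block}.

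Finally, let $p>1$ and $\vartheta<1/(s+2)$. Take $f=\hb-\alpha_i$, and replace $H_\tau$ by $\delta_iH_\tau$. Omit Claims 1 and 3, and give every outcome the Type I decomposition, for which $\kappa=0$ and $h_\pm=0$. The proofs of Claims 2 and 4 for this decomposition do not use $p=1$. There is still at least one inner break, so $n_++n_-\le s-1$. Now \eqref{eq:count} gives $\Delta\lesssim\rho^{s+2}$, again a contradiction.\qed

\subsection*{Appendix C: Proofs of Theorem~\ref{thm:tuned} and Corollary~\ref{cor}}

\begin{proof}[Proof of Theorem~\ref{thm:tuned}]
Let $\rho=\Delta^\vartheta$ with $0<\vartheta<1/(2s+1)$. Let $\E$ be the event that $\hm\le(s+1-\varepsilon)m$, $L\le m\rho$ and the bound of Lemma~\ref{lem:noise} holds. It suffices to show that $P(\E)\to0$.

Fix a small $\gamma$ and put $\Lambda=\rho\Delta^{2\gamma}$. Call block $i$ \emph{regular} if $s_i\le s$ and $L_i\le\rho\Delta^\gamma$. On $\E$, at least $\varepsilon m/(s+1)-m\Delta^{-\gamma}\ge cm$ blocks are regular. Call $d$ \emph{open} for block $i$ if the block is regular,
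\[
\rho^2\Delta^{4\gamma}\le d\le\Delta/(8\Lambda),
\]
and no break of $\hb$ in the block has distance in $[d/\Lambda,d\Lambda]$. In that case Lemma~\ref{lem:open} and its mirror image give
\begin{equation}\label{eq:opentuned}
|\ip e{D_i}|\le\sqrt d\qquad\text{whenever }|\tau_i'-\tau_i|\le d .
\end{equation}
Let $N_d$ be the number of blocks for which $d$ is open and $F_{i,d}$ occurs. We bound $\sum_dN_d$, over powers of two, from both sides.

\medskip\noindent\textbf{Claim 1.} \emph{$\sum_dN_d\ge cqm\log\Delta$ on $\E$, apart from an event of probability $o(1)$.}

A regular block has a break within distance $C\rho\Delta^\gamma$ of $\tau_i$, since otherwise $L_i>\rho\Delta^\gamma$. This break closes no scale in the stated range. Each of the at most $s-1$ other breaks closes an interval of ratio $\Lambda^2$. On the $\log_\Delta$ scale, the open set thus consists of at most $s$ intervals, of total length at least
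\[
1-3\vartheta-2(s-1)\vartheta-C\gamma=1-(2s+1)\vartheta-C\gamma .
\]
For small $\gamma$ it contains a band. By Lemma~\ref{lem:fav}(iii) and Markov's inequality, in all but $o_p(m)$ blocks $F_{i,d}$ occurs for a share at least $q/2$ of every band. Claim 1 follows.

\medskip\noindent\textbf{Claim 2.} \emph{$E[N_d\one_\E]\le C\sqrt\eta\,qm$ for every $d$.}

We may assume that $d$ is in the stated range. Put $a=\sqrt\eta\,qm$ and fix a set $S$ of $k\ge a$ blocks. Let $\E_S$ be the part of $\E$ on which, for all $i\in S$, the scale $d$ is open and $F_{i,d}$ occurs. Divide the range of each $\tau_i$, $i\in S$, into cells of length between $d/2$ and $d$. Condition on the cells containing these dates, and on all dates outside $S$.

Take two outcomes in $\E_S$, labeled so that $R(\hb')\le R(\hb)$. Whatever the value of $\lambda$, the left side of \eqref{eq:VI} is nonpositive. Since $\hb'-\hb=D+e'-e$, Lemma~\ref{lem:noise} gives
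\[
\xi(D)-\ip eD\le\ip e{e'-e}-\xi(e'-e)\le Cm\rho .
\]
Suppose that at least $k/2$ of the dates differ by $\eta d$ or more. By Lemma~\ref{lem:fav}(ii) and \eqref{eq:opentuned}, the left side is at least
\[
(2k-k/2-k)\sqrt d\ \ge\ \tfrac12\sqrt\eta\,q\,m\rho\Delta^{2\gamma},
\]
which is a contradiction for large $\Delta$.

Therefore, once one outcome in $\E_S$ is fixed, every other one has at least $k/2$ of its dates in $S$ within $\eta d$ of the fixed dates. This restriction on the dates has conditional probability at most $2^k(6\eta)^{k/2}$. By Lemma~\ref{lem:fav}(i), $P(\E_S)\le(5q\sqrt\eta)^k$. A union bound over $S$ gives
\[
P(\E,\,N_d\ge k)\le\binom mk(5q\sqrt\eta)^k\le(15a/k)^k\qquad\text{for }k\ge a .
\]
Summing over $k\ge1$, we get $E[N_d\one_\E]\le30a+\sum_{k>30a}15a\,2^{1-k}\le60a$. This proves Claim 2.

\medskip There are $O(\log\Delta)$ scales. The two claims and Markov's inequality give $P(\E)\le C\sqrt\eta+o(1)$, and $\eta$ is arbitrary.
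\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Suppose that $\hm=m$, all dating errors are at most $A\le\Delta/8$, and all coefficient errors are at most $B\le1$. By A1(ii), $L\le Cm(\Delta B^2+A+n_0)$. The first two statements now follow from Theorems~\ref{thm:tuned} and~\ref{thm:fixed} with $s=1$ and a smaller $\varepsilon$. The last follows from Theorem~\ref{thm:tuned}, since $s$ is arbitrary.
\end{proof}

\subsection*{Appendix D: Proof of Theorem~\ref{thm:upper}}

For $s=1$, part (i) is satisfied by a constant estimate. Otherwise let $S=s$ in part (i) and $S=2s$ in part (ii). Put
\[
k=\lfloor S/2\rfloor,\qquad n=\lceil T^{1/S}\rceil,\qquad A=\log^2T,\qquad\eta=(\log T)^{-1/2},
\]
and, for $j=1,\dots,k$,
\[
\ell_j=n^{S-2(k-j)},\qquad b_j=A\sqrt{n/\ell_j},\qquad B=\sum_jb_j=o(\eta).
\]
Note that $b_j^2\ell_j=A^2n$, and that $b_jb_{j-1}\ell_{j-1}=A^2$ for $j\ge2$.

Let $\mathcal G$ be the set of multiples of $n$ in $[T/8,7T/8]$. For $j<k$, the \emph{level-$j$ cell} $(l_j(g),r_j(g)]$ of a point $g$ is the interval between consecutive multiples of $\ell_j$ that contains $g$. The only level-$k$ cell is $(0,T]$. The cells are nested.

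We work on the event that Lemma~\ref{lem:noise} holds and that $\tau=\tau_1$ is at distance at least $\eta n$ from all multiples of $n/2$, and at least $\eta\ell_j$ from all multiples of $\ell_j$, $j<k$. Its probability tends to one. On this event, any sum of $d$ consecutive errors is at most $C\sqrt{d\log T}$ in absolute value.

\medskip\noindent\textbf{Part (i)}

With $H_a(t)=\one\{t>a\}$ as before, let $\chi_g=H_g$ for even $s$ and $\chi_g=(H_{g-n}+H_g)/2$ for odd $s$. Define
\[
\phi_g=(1-2B)\chi_g+\sum_{j=1}^kb_j\big(H_{l_j(g)}+H_{r_j(g)}\big),\qquad g\in\mathcal G .
\]
Let $R$ be zero on the convex hull of the $\phi_g$ and infinite elsewhere.

Choose $g_0\in\mathcal G$ with $g_0<\tau<g_0+n$ if $s$ is even, and with $|\tau-g_0|<n/2$ if $s$ is odd. Put $g_1=g_0+n$. Both points lie in the same cell $(l_j,r_j]$ as $\tau$ at every level. Let $f$ be the least squares fit over the segment joining $\phi_{g_0}$ and $\phi_{g_1}$.

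The path $f$ has two breaks near $\tau$ if $s$ is even and three if $s$ is odd, or fewer. It has two more for each level $j<k$. The total is at most $s$. Moreover $0\le f\le1$, and apart from $2n$ dates near $\tau$,
\begin{equation}\label{eq:bias}
|H_\tau(t)-f_t|=\sum_jb_j\one\{l_j<t\le r_j\}.
\end{equation}
Hence $\|f-H_\tau\|^2\le CA^2n$, which is the required bound. It remains to show that $\hb=f$.

Let $\Psi(g)=\sum_t(y_t-f_t)\phi_g(t)$. Since $f$ is optimal on the segment, it is optimal on the whole hull if $\Psi(g)\le\Psi(g_1)$ for $g>g_1$ and $\Psi(g)\le\Psi(g_0)$ for $g<g_0$. We prove the first inequality. The second is its mirror image.

Define $Y(a)=\sum_{t>a}(y_t-f_t)$ and its error-free part $\bar Y(a)=\sum_{t>a}(H_\tau(t)-f_t)$. The function $\bar Y$ is nonincreasing for $a\ge\tau$. Let $d=g-g_1\ge n$, and let $j$ be the lowest level at which $g$ and $g_1$ share a cell. By \eqref{eq:bias},
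\[
G:=\bar Y(g_1)-\bar Y(g)\ge b_jd+\tfrac12\eta\,b_{j-1}\ell_{j-1}\one\{j\ge2\}.
\]

For even $s$, put $\Gamma=0$. For odd $s$, put $\Gamma=\bar Y(g_0)-\bar Y(g_1)$ and write $\tau=g_0+xn$, where $|x|\le1/2-\eta$. In the odd case, let $\nu$ be the weight of $\phi_{g_0}$ in $f$. Up to $O(B)$, the path $f$ equals $\nu/2$ on $(g_0-n,g_0]$ and $(1+\nu)/2$ on $(g_0,g_1]$. The least squares condition is that the residuals on these two intervals sum to zero. It gives $\nu=1/2-x+o(\eta)$, which lies in $(0,1)$. Therefore
\[
\Gamma=n\big(1/4-|x|/2+o(\eta)\big)\ge\eta n/4 .
\]
The same value arises in the mirror argument. For either parity, the terms $\chi_{g_1}$ and $\chi_g$ contribute at least $(G+\Gamma)/4-C\sqrt{d\log T}$ to $\Psi(g_1)-\Psi(g)$.

The levels $i\ge j$ contribute nothing. A level $i<j$ subtracts
\[
b_i\big[Y(l_i(g))+Y(r_i(g))-Y(l_i)-Y(r_i)\big].
\]
Since $l_i(g)\ge r_i\ge\tau$, the error-free part of the bracket is at most
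\[
\bar Y(r_i)-\bar Y(l_i)\le2n+\sum_{i'}b_{i'}\min(\ell_i,\ell_{i'})\le Cb_i\ell_i .
\]
Its random part is at most $C\sqrt{(d+\ell_i)\log T}$. Altogether,
\begin{equation}\label{eq:gap}
\Psi(g_1)-\Psi(g)\ge\tfrac14(G+\Gamma)-C\sqrt{d\log T}-CA^2n\,\one\{j\ge2\}.
\end{equation}
There are three cases.
\begin{enumerate}
\item[(a)] If $j\ge2$, then $G\ge\frac12\eta An^{3/2}$, which dominates $A^2n$. The arithmetic-geometric mean inequality also gives $G\ge A\sqrt{\eta d}$.
\item[(b)] If $j=1$ and $S$ is even, then $G\ge Ad/\sqrt n\ge A\sqrt d$.
\item[(c)] If $j=1$ and $S$ is odd, then $G+\Gamma\ge Ad/n+\eta n/4\ge\sqrt{A\eta d}$.
\end{enumerate}
In each case the right side of \eqref{eq:gap} exceeds $1$ for large $T$. This proves part (i).

\medskip\noindent\textbf{Part (ii)}

Now $k=s$. Define
\[
\phi_g=(1-B)H_g+\sum_{j=1}^kb_jH_{r_j(g)},\qquad
R(\beta)=\min\Big\{\sum_gc_gT^{-4g}:\ \beta=\sum_gc_g\phi_g,\ c_g\ge0,\ \sum_gc_g=1\Big\},
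\]
with $R=\infty$ if no such weights exist. The function $R$ is convex.

Let $\widetilde\tau$ minimize $Q(H_a)$ over $a$. Lemma~\ref{lem:noise} gives $|\widetilde\tau-\tau|\le C\log T$. Hence the first multiple of $n$ after $\widetilde\tau$, which we call $g_1$, is also the first one after $\tau$. Set $\lambda=T^{4g_1-2}$ and $f=\phi_{g_1}$. This path has at most $s$ breaks, and $\|f-H_\tau\|^2\le CA^2n$.

By the optimality conditions on the simplex of weights, $\hb=f$ if $\Psi(g)-\lambda T^{-4g}$ is maximized at $g_1$. At that point $\lambda T^{-4g_1}=T^{-2}$.

For $g>g_1$, the bound on $G$ above still holds. The error-free part of $Y(r_i(g))-Y(r_i)$ is nonpositive. Thus \eqref{eq:gap} holds with $\Gamma=0$, and cases (a) and (b) give $\Psi(g_1)-\Psi(g)\ge1$.

For $g<g_1$, we have $\lambda T^{-4g}\ge T^2$, whereas $|\Psi|\le CT\log T$. The maximum is therefore at $g_1$, which proves part (ii).\qed

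\end{document}
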